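# A Short Energy Proof of Marginal Cost Convergence for a Grid-Connected BESS Network with PI+Reset Controllers under a Sharp Step-Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Chen, Qi and Chen state that two proportional integral controllers with resets (PI+Reset) drive the marginal costs (MCs) of a grid-connected battery energy storage system (BESS) network to the electricity price. Their gain condition lacks an upper bound, and the statement is false without one. This article proves it for exactly those MC gains in their range for which it is true. The setting is a connected undirected graph with pinned Laplacian $H\succ0$, a constant price, and a coupling term that tends to zero. The missing condition is $(h_1+h_2)\eta_n(H)<2$, where $h_1,h_2$ are the gains and $\eta_n(H)$ is the largest eigenvalue of $H$. The proof is a one-step energy estimate that treats both controllers together and never refers to their reset instants. The same estimate bounds the power mismatch estimator under an explicit sufficient condition on its gains, which makes the coupling term vanish in closed loop.

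## I. Introduction

### A. Background

In consensus-based economic dispatch (ED), each BESS computes its output from a local MC, which it updates using data from its neighbors. While the utility grid (UG) is connected, all MCs should approach the UG price. A reset integrator can improve the transient. It also makes the closed loop a switched system in which different agents switch at different times.

### B. Literature Review and Motivation

Chen and Li [4] solved the ED problem with proportional consensus controllers. Meng, Xie and Soh [5] studied consensus with integrators that are reset at zero crossings. Two lines of work bear directly on this article.

*1) On PI+Reset dispatch.* Discrete-time schemes are given in [2] for the grid-connected mode, in [3] for the isolated mode, and in [1] for a switching UG. The main result of [1], its Theorems 1 and 2, is convergence of the MCs to the price in the grid-connected mode. The arguments in [1]–[3] examine the eigenvalues of a base matrix such as

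$$\Phi(H)=\begin{bmatrix}I-h_1H&-h_2H\\ I&I\end{bmatrix},$$

solve the recursion between resets, and join the pieces on the grounds that a reset does not increase the Euclidean norm. The last step needs $\Phi(H)$ to contract that norm, whereas its second block row gives $\|\Phi(H)\|\ge\sqrt2$. Upper bounds on the gains for the base matrix do appear in [3, Lemma 1] and in the proof of [2, Lemma 2]. However, stability of the base matrix does not imply convergence with resets (Section IV-A).

*2) On energy methods.* Treating a reset element through a storage function is the passivity approach of Carrasco, Baños and van der Schaft [6]. Piecewise quadratic functions for reset systems appear in [7]. Deducing the response to bounded or vanishing inputs from a one-step inequality is the standard input-to-state stability argument [8]. Quadratic energies with a step-size correction are familiar from the heavy-ball method [9]. These ideas are used below, but no result of [1]–[9] is assumed.

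### C. Statement of Contribution

The following results hold under Assumptions 1 and 2 below.

1. Theorems 1 and 2 of [1] are proved together, under their gain condition, the bound $(h_1+h_2)\eta_n(H)<2$, and a vanishing coupling term. A one-line inequality for the reset and one energy estimate replace the spectral analysis, the decomposition into reset intervals and the matrix convolution sums.
2. Neither of the last two hypotheses can be weakened. Every pair of positive gains that violates the bound has a nonconvergent trajectory, and the limits asserted in [1] force the coupling term to vanish.
3. Boundedness of the estimator, which the proofs in [1] take from an earlier lemma, is derived from the same estimate. Every ratio $0<z_2/z_1<1$ of the estimator gains is covered, subject to an explicit step-size bound. Some such bound is necessary, but the one given here is only shown to be sufficient.

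### D. The Organization of This Article

Section II fixes the model. Section III recalls the schemes and contains the proofs. Section IV works out two cases in which the statements of [1] fail, and Section V concludes.

## II. Preliminaries

### A. The ED Rule for a Grid-Connected BESS Network

There are $n$ BESSs. At step $k$, BESS $i$ has MC $\lambda_i^k$. Its output $P_i^k$ is the projection of

$$\frac{\lambda_i^k-\alpha_i}{2(\beta_i+Z_i\lambda_i^k)} \tag{1}$$

onto its capacity interval $[P_{m,i},P_{M,i}]$. Here $\alpha_i,\beta_i$ are cost coefficients and $Z_i$ is a loss coefficient. If the denominator vanishes, any point of the interval may be used. The dispatch point $P_i^*$ is the output for $\lambda_i=\rho$, where $\rho$ is the UG price. With load $P_{D,i}^k$, the local mismatch is

$$\Delta P_i^k=P_{D,i}^k+Z_i(P_i^k)^2-P_i^k .$$

**Assumption 1.** For $k\ge0$ the UG is connected, $\rho$ is constant, and the loads are bounded.

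Because of the capacity limits, $\Delta P^k$ is then bounded, however the MCs behave.

### B. Control Objectives

Let $\nu_\lambda^k$ be the vector of integral terms of the MC controller. The objective is

$$\lambda^k\to\rho\mathbf 1\quad\text{and}\quad \nu_\lambda^k\to0 . \tag{2}$$

These are the limits asserted in the proofs of [1, Theorems 1 and 2]. They include MC consensus.

### C. Graph Theory

Let $[a_{ij}]$ and $L$ be the adjacency and Laplacian matrices of the communication graph. An agent is *flexible* if it has access to $\rho$. Let $B$ be diagonal, with $b_{ii}=1$ for flexible agents and $b_{ii}=0$ otherwise, and put $H=L+B$.

**Assumption 2.** The graph is undirected and connected, and at least one agent is flexible.

The form $v^THv=\sum_{i<j}a_{ij}(v_i-v_j)^2+\sum_i b_{ii}v_i^2$ then vanishes only at $v=0$. Hence $H$ has eigenvalues $0<\eta_1(H)\le\dots\le\eta_n(H)$.

Let $N$ be the set of agents that are not flexible, and let $L_N$ be the principal submatrix of $L$ on $N$. It is also a principal submatrix of $H$, so it is positive definite. A subscript $N$ on a vector denotes restriction to $N$, and $\|\cdot\|$ is the Euclidean norm.

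## III. Convergence of the Distributed PI+Reset Schemes

### A. The Distributed ED Schemes

Let $\Delta\hat P_a^k$ be the vector of mismatch estimates. The *coupling term* is $w^k=\sigma^k\Delta\hat P_a^k$, where the gains $\sigma^k>0$ tend to zero. The two MC controllers of [1] are

$$\lambda^{k+1}=\lambda^k-h_1\xi_\lambda^k-h_2\nu_\lambda^k+w^k,\qquad \xi_\lambda^k=H(\lambda^k-\rho\mathbf 1), \tag{3}$$

$$\lambda^{k+1}=\lambda^k-h_1\xi_\lambda^k-h_2\nu_\lambda^k,\qquad \xi_\lambda^k=H(\lambda^k-\rho\mathbf 1)-w^k. \tag{4}$$

Both use the reset law

$$\nu_{\lambda,i}^{k+1}=\begin{cases}\nu_{\lambda,i}^k+\xi_{\lambda,i}^{k+1},&\xi_{\lambda,i}^k\xi_{\lambda,i}^{k+1}>0,\\ \xi_{\lambda,i}^{k+1},&\text{otherwise.}\end{cases} \tag{5}$$

This is [1, (6)]. The time indices omitted there are supplied as in [2, (5)] and [3, (3b)]. The gain condition of [1, Lemma 3] is equivalent to

$$h_1,h_2>0,\qquad\text{and}\qquad 4h_2\le h_1^2\eta_1(H)\ \text{ or }\ h_2<h_1 . \tag{6}$$

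Flexible agents hold their mismatch estimates at zero. If $N$ is empty, then $w^k\equiv0$ and no estimator condition is needed. Otherwise the remaining estimates obey

$$\Delta\hat P_{a,N}^{k+1}=\Delta\hat P_{a,N}^k-z_1\xi_P^k-z_2\nu_P^k+\Delta P_N^{k+1}-\Delta P_N^k,\qquad \xi_P^k=L_N\Delta\hat P_{a,N}^k, \tag{7}$$

$$\nu_{P,i}^{k+1}=\begin{cases}\nu_{P,i}^k+\xi_{P,i}^k,&\text{if agent } i \text{ does not reset},\\ \xi_{P,i}^k,&\text{if it resets.}\end{cases} \tag{8}$$

Agent $i$ must reset when $\xi_{P,i}^k\xi_{P,i}^{k+1}\le0$, and it may reset at any other step. This covers local resets as well as the centralized resets used in [1].

### B. An Energy Estimate for PI+Reset Loops

**Lemma 1.** Let $M$ be symmetric positive definite with largest eigenvalue $\eta$. Let $p,q>0$ and $\kappa,\theta\ge0$ satisfy

$$\kappa q<p,\qquad (p+\kappa q+2\theta q)\,\eta<2. \tag{9}$$

Suppose that vectors $x^k,y^k,d^k$ and numbers $S^k$ satisfy

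$$x^{k+1}=x^k-M(px^k+qy^k)+d^k, \tag{10}$$

$$S^{k+1}-S^k\le 2(y^k)^Tx^{k+1}+2\kappa\|x^{k+1}\|^2+\theta\|x^{k+1}-x^k\|^2, \tag{11}$$

and $\mu\|y^k\|^2\le S^k\le\|y^k\|^2/\mu$ for a fixed $\mu>0$. Then $(x^k,y^k)$ is bounded if $d^k$ is bounded, and tends to zero if $d^k$ does.

*Proof.* Drop the index $k$, mark step $k+1$ by a superscript $+$, and put $\delta=x^+-x$. Define

$$V=x^T(M^{-1}-\kappa qI)x+qS .$$

By (9), $\kappa q\eta<1$. So $V$ lies between two fixed positive multiples of $\|x\|^2+\|y\|^2$.

Multiplying (10) by $2(x^+)^TM^{-1}$ gives

$$(x^+)^TM^{-1}x^+-x^TM^{-1}x=-\delta^TM^{-1}\delta-2p\,x^Tx^+-2q\,y^Tx^++2(x^+)^TM^{-1}d .$$

Add $q$ times (11). The terms in $y$ cancel, and $\delta^TM^{-1}\delta\ge\|\delta\|^2/\eta$, so

$$\begin{aligned}V^+-V&\le-\Big(\frac1\eta-\theta q\Big)\|\delta\|^2-2p\,x^Tx^++\kappa q\big(\|x\|^2+\|x^+\|^2\big)+2(x^+)^TM^{-1}d\\&=-\frac{p-\kappa q}{2}\|x^++x\|^2-\Big(\frac1\eta-\frac{p+\kappa q}{2}-\theta q\Big)\|x^+-x\|^2+2(x^+)^TM^{-1}d .\end{aligned}$$

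By (9), both squares have negative coefficients. The parallelogram law and Young's inequality therefore give constants $c,C>0$, independent of $k$, with

$$V^+-V\le-c\big(\|x\|^2+\|x^+\|^2\big)+C\|d\|^2 .$$

By (10), $y$ is a fixed linear function of $x$, $x^+$ and $d$. Hence $\gamma V\le c(\|x\|^2+\|x^+\|^2+\|d\|^2)$ for a fixed $\gamma\in(0,1)$, and

$$V^+\le(1-\gamma)V+(C+c)\|d\|^2 .$$

It follows that $\limsup V^k\le\gamma^{-1}(C+c)\limsup\|d^k\|^2$, which proves both claims. ∎

### C. Analysis of the Average Power Mismatch Estimator

The next lemma is used only to verify $w^k\to0$ in closed loop. Theorems 1 and 2 do not depend on it.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let

$$0<z_2<z_1,\qquad z_1\,\eta_{\max}(L_N)\le\frac{2(z_1-z_2)}{z_1+11z_2}. \tag{12}$$

Then every solution of (7)–(8) is bounded. It tends to zero if $\Delta P^{k+1}-\Delta P^k\to0$.

*Proof.* Equation (10) holds with

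$$x=\xi_P,\quad y=\xi_P+\nu_P,\quad M=L_N,\quad p=z_1-z_2,\quad q=z_2,\quad d^k=L_N(\Delta P_N^{k+1}-\Delta P_N^k).$$

Put $\mu=p/(3z_1)<1/3$ and $S=\sum_{i\in N}s(x_i,y_i)$, where $s(a,b)=\mu b^2$ if $ab\ge0$ and $s(a,b)=b^2/\mu$ otherwise.

Fix a coordinate and drop its index. By (8), $y^+=y+x^+$ without a reset and $y^+=x+x^+$ with one. With $\delta=x^+-x$, we claim that

$$T:=s(x^+,y^+)-s(x,y)-2yx^+\le 6\mu(x^+)^2+2\delta^2/\mu. \tag{13}$$

If $xx^+\le0$, there is a reset, and $|x^+|,|y^+|\le|\delta|$. Then $s(x^+,y^+)\le\delta^2/\mu$ and $-s(x,y)-2yx^+\le-\mu y^2-2yx^+\le\delta^2/\mu$, so (13) holds. Otherwise we may assume $x,x^+>0$, by symmetry.

- Suppose $0\le y^+\le x+x^+$, which includes every reset. Then $s(x^+,y^+)\le\mu(2x^+-\delta)^2\le5\mu\big((x^+)^2+\delta^2\big)$. Also $-s(x,y)-2yx^+\le\mu(x^+)^2$, trivially for $y\ge0$ and by completing the square for $y<0$. Since $5\mu\le2/\mu$, (13) holds.
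- Suppose $y^+>x+x^+$. Then $y=y^+-x^+>0$, and $T=\mu(x^+)^2-2(1-\mu)yx^+\le\mu(x^+)^2$.
- Suppose $y^+<0$. Then $y=y^+-x^+<-x^+$, and $T=(2y+x^+)x^+/\mu-2yx^+\le(1/\mu-2)yx^+\le0$.

Summing (13) over $N$ gives (11) with $\kappa=3\mu$ and $\theta=2/\mu$. Condition (9) holds because $\kappa q=pz_2/z_1<p$ and, by (12),

$$p+\kappa q+2\theta q=\frac{z_1^2-z_2^2}{z_1}+\frac{12z_1z_2}{z_1-z_2}<z_1\,\frac{z_1+11z_2}{z_1-z_2}\le\frac{2}{\eta_{\max}(L_N)} .$$

Since $d^k$ is bounded and $\Delta\hat P_{a,N}=L_N^{-1}\xi_P$, Lemma 1 gives both claims. ∎

### D. Analysis of the Distributed MC Control Schemes

**Theorem 1.** Let Assumptions 1 and 2 and the gain condition (6) hold, and let

$$(h_1+h_2)\,\eta_n(H)<2. \tag{14}$$

Consider either controller (3) or (4) with the reset law (5), any initial values, and any sequence $w^k$. Then (2) holds if and only if $w^k\to0$. In particular, the MCs reach consensus and converge to $\rho$ whenever $\Delta\hat P_a^k$ is bounded.

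*Proof.* Both alternatives in (6) give $h_2<h_1$, because the first and (14) imply $4h_2\le h_1^2\eta_1(H)<2h_1$.

Suppose that $w^k\to0$. Put $x=\xi_\lambda$, $y=\nu_\lambda$, $M=H$, $p=h_1$ and $q=h_2$. Then (10) holds with $d^k=Hw^k$ for (3), and with $d^k=w^k-w^{k+1}$ for (4). In both cases $d^k\to0$.

By (5), each $y_i^+$ equals $y_i+x_i^+$ or $x_i^+$. Hence

$$\|y^+\|^2\le\|y+x^+\|^2+\|x^+\|^2. \tag{15}$$

This is (11) with $S=\|y\|^2$, $\kappa=1$ and $\theta=0$. For these values, (9) is exactly $h_2<h_1$ together with (14). Lemma 1 gives $\xi_\lambda^k\to0$ and $\nu_\lambda^k\to0$. Since $\lambda^k-\rho\mathbf 1$ equals $H^{-1}\xi_\lambda^k$ or $H^{-1}(\xi_\lambda^k+w^k)$, (2) follows.

Conversely, (2) implies $\lambda^{k+1}-\lambda^k+h_1H(\lambda^k-\rho\mathbf 1)+h_2\nu_\lambda^k\to0$. This vector is $w^k$ for (3) and $h_1w^k$ for (4). ∎

The bound (14) cannot be relaxed on any graph.

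**Theorem 2.** Let Assumptions 1 and 2 hold, let $h_1,h_2>0$ violate (14), and let $w^k\equiv0$. For both controllers there are initial states arbitrarily close to $(\rho\mathbf 1,0)$ from which $\lambda^k$ does not converge.

*Proof.* Let $v\ne0$ satisfy $Hv=\eta_n(H)v$. Take $\lambda^0=\rho\mathbf 1+v$ and $\nu_\lambda^0=\xi_\lambda^0$, and put $r=1-(h_1+h_2)\eta_n(H)\le-1$.

Suppose that $\lambda^k-\rho\mathbf 1=r^kv$ and $\nu_\lambda^k=\xi_\lambda^k$. Then $\lambda^{k+1}-\rho\mathbf 1=r^{k+1}v$, so $\xi_{\lambda,i}^k\xi_{\lambda,i}^{k+1}=r(\xi_{\lambda,i}^k)^2\le0$ for all $i$. Every agent resets, and $\nu_\lambda^{k+1}=\xi_\lambda^{k+1}$. By induction $\lambda^k=\rho\mathbf 1+r^kv$ for all $k$, and this sequence does not converge. ∎

The case $w^k\equiv0$ occurs in the closed loop of [1]. It suffices that the buses in $N$ have zero load and zero power limits, and that the estimator starts at zero.

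**Remark 1.** Inequality (15) does not use the sign test in (5). Theorem 1 therefore holds when each agent resets at arbitrary times. This includes centralized resets and the threshold rule of [2, Remark 2].

**Remark 2.** Read literally, the compact form [1, (12b)] gives the MC integrator the delayed law (8) instead of (5). In that reading, the proof of Lemma 2 applies with $(H,h_1,h_2)$ in place of $(L_N,z_1,z_2)$ and with $d^k$ as in Theorem 1. It yields (2) when $w^k\to0$ and the corresponding form of (12) holds. Sharpness is claimed only for (5).

### E. Analysis of the Closed Loop

**Corollary 1.** Let Assumptions 1 and 2 and conditions (6), (12) and (14) hold. Then every solution of (3) or (4), coupled with (5), (7) and (8), satisfies (2). If in addition the loads are constant and $\beta_i+Z_i\rho\ne0$ for all $i$, then $P_i^k\to P_i^*$ and $\Delta\hat P_a^k\to0$.

*Proof.* Lemma 2 bounds $\Delta\hat P_a^k$, so $w^k\to0$ and Theorem 1 gives (2). Under the additional hypotheses, (1) is continuous at $\rho$. Hence $P_i^k\to P_i^*$ and $\Delta P^{k+1}-\Delta P^k\to0$, and Lemma 2 gives $\Delta\hat P_a^k\to0$. ∎

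The initial values are arbitrary. The corollary therefore also applies after finitely many UG switchings and price changes, provided the final mode is grid-connected.

## IV. Some Worked Cases

### A. Case 1. A Stable Base System with Divergent MCs

The four-agent network of [1, Section IV] has

$$H=\begin{bmatrix}4&-1&-1&-1\\-1&2&0&-1\\-1&0&2&-1\\-1&-1&-1&3\end{bmatrix},$$

with eigenvalues $2$, $4$ and $(5\pm\sqrt{21})/2$. Condition (14) reads $h_1+h_2<5-\sqrt{21}\approx0.417$.

Take $h_1=0.3$ and $h_2=0.15$, which satisfy (6). Each eigenvalue $\eta$ of $H$ contributes the factor

$$\chi(t)=t^2-(2-0.3\eta)t+1-0.15\eta$$

to the characteristic polynomial of $\Phi(H)$. Since $0<\eta<5$, we have $|\chi(0)|<1$, $\chi(1)=0.15\eta>0$ and $\chi(-1)=4-0.45\eta>0$. By the Jury test, all eigenvalues of $\Phi(H)$ lie in the open unit disk.

Nevertheless, the trajectory in Theorem 2 diverges with ratio $r\approx-1.156$. Thus [1, Theorems 1 and 2] need (14) even if stability of the base system is taken as a hypothesis.

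### B. Case 2. An Unbounded Estimator

Take two adjacent agents, with only agent 1 flexible, so that $L_N=1$. Give bus 2 unit load and zero power limits. Let $\Delta\hat P_{a,2}^0=1$ and $\nu_P^0=0$. The gains $z_1=4$ and $z_2=2$ are admitted by [1, Lemma 1].

By induction, (7)–(8) reset at every step and give

$$\Delta\hat P_{a,2}^k=(-1)^k(2^{k+1}-1).$$

For $\sigma^k=1/(k+1)$ the coupling term is unbounded. By Theorem 1, (2) then fails even when (6) and (14) hold. So the closed loop also needs a step-size restriction on the estimator.

## V. Conclusions

On a connected undirected graph with a flexible agent and a constant price, the grid-connected convergence result of [1] follows from the reset inequality (15) and one energy estimate. Within the gain range of [1], convergence from all initial states for all vanishing coupling terms holds exactly when $(h_1+h_2)\eta_n(H)<2$. The same estimate closes the loop with the mismatch estimator under the sufficient condition (12). The exact gain range of the estimator, the isolated mode and the routing algorithm are not treated here.
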